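# Minimax Linear Control from High-Dimensional Noisy Observations, with Applications to LQG

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that watches a low-dimensional linear system through many noisy sensors faces an *error-in-variables* problem whose covariates are generated by its own past decisions. When the $r$-dimensional state is observed directly, the optimal regret for learning to control with $p\le r$ inputs is known to be $\widetilde\Theta(p\sqrt{rT})$. With $d$ noisy sensors, existing bounds multiply $\sqrt T$ by a polynomial in $d$. We show that the true cost of the sensors is additive: for stable systems with quadratic costs, the minimax regret is $\widetilde\Theta(p\sqrt{rT}+pd)$. Our algorithm runs in polynomial time, tolerates adversarial disturbances, and needs no controllability, observability or excitation condition. We then consider linear quadratic Gaussian (LQG) control with a well-conditioned sensor matrix and sensor noise level $\sigma\le 1$. Here principal component regression on closed-loop data reduces the additive term to $p\sigma^4d$, which is again optimal.

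## 1 Introduction

Many control problems involve a system with few degrees of freedom that is monitored by a camera or a large array of sensors. The basic model for this situation is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t. \tag{1}$$

Here $x_t\in\mathbb R^r$ is a hidden *state*, $u_t\in\mathbb R^p$ is the *input* chosen by a learner, and $y_t\in\mathbb R^d$ is the *observation*, with $d$ possibly far larger than $r$ and $p$. The learner does not know $(A,B,C)$. It pays a quadratic cost in $(y_t,u_t)$ for $T$ rounds and is judged by its *regret* against a controller designed with full knowledge of the system.

When $x_t$ is observed, the dependence of the regret on the dimensions is settled: it is $\widetilde\Theta(p\sqrt{rT})$ for $p\le r$ [16]. Under partial observation, regret of order $\sqrt T$ is achievable [15, 17] and unavoidable [22], but the known upper bounds have leading coefficients polynomial in $d$. To our knowledge, the correct dependence on $d$ has remained open.

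The obstacle is easy to describe. After $N$ rounds of exploration with unit sensor noise, the impulse response is known only up to squared error of order $d/N$. An analysis that pays this error in every round cannot do better than $N+Td/N\ge\sqrt{dT}$.

We avoid this payment using the idea behind the adaptive principal component regression (PCR) of Agarwal, Harris, Whitehouse and Wu [2]. In their setting, each covariate is an adaptively chosen vector in a *fixed* low-dimensional subspace, plus fresh noise. Adaptivity cannot move the first part out of its subspace, and martingale concentration controls the second. Closed-loop observations in (1) have exactly this form.

We build a controller in which the estimated impulse response is only ever applied to vectors of this form. Its error then creates bias in only about $r+p$ directions. In all other directions it creates martingale noise.

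### 1.1 Contributions

1. We give a polynomial-time algorithm whose regret, at sensor noise level $\sigma\le1$, is
$$\widetilde O\Big(p\sqrt{(r+p)T}+p\min\{d,\sigma\sqrt{dT}\}\Big)$$
with high probability (Theorem 3.1). The noise may have an unknown, time-varying covariance and a bounded adversarial component. For example, with $r,p,\sigma$ constant and $d=\sqrt T$, the regret is $\widetilde O(T^{1/2})$, whereas $\sqrt{dT}=T^{3/4}$.

2. For LQG with isotropic noise and well-conditioned $C$, we regress on principal components of the closed-loop observations. This improves the second term to $p\sigma^4d$ (Theorem 4.2).

3. We prove matching lower bounds for $p\le r$ (Theorem 5.1). The first result is optimal up to logarithms when $d\le\sigma^2T$, and the second when $\sigma^4d\le T$.

### 1.2 Related Work

**Learning to control under partial observation.** The closest works are those of Simchowitz, Singh and Hazan [17] and Simchowitz [15]. They obtain $\mathrm{poly}(d)\sqrt T$ regret for unknown systems under semi-adversarial and adversarial noise, respectively. They allow general strongly convex costs, while ours are quadratic. We borrow their parametrization of the benchmark and their use of curvature to absorb gradient errors.

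Lale et al. [9] obtain polylogarithmic regret when the optimal controller is persistently exciting. Ziemann and Sandberg [22] show that $\sqrt T$ is necessary in general, and Liu [10] studies minimax rates for LQG on fixed parameter sets.

**High-dimensional observations.** Zhang, Talebi and Li [21] use principal components to identify low-dimensional dynamics from high-dimensional observations. Their goal is estimation from exploratory inputs, not regret. Dimension-free regret bounds are known under state feedback [14]. Sample complexity bounds for control with learned representations appear in [13, 18].

**Regression with adaptively collected data.** Agarwal et al. [2] analyze PCR by applying the self-normalized bound of [1] inside the true subspace, and we follow this route. Our regression routine is a version of Online Newton Step [6], with the covariate-based preconditioner of [15] and the per-round projection of [11]. Reductions from control to learning with delayed feedback appear in [5, 12], and we handle the delay by interleaving learners as in [20].

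## 2 Setting and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A random vector $\xi$ is *$K$-subGaussian* if $\mathbb Ee^{\langle a,\xi\rangle}\le e^{K^2\|a\|^2/2}$ for all $a$. Let $\kappa\ge2$ be the system constant introduced below, let $\delta\in(0,1)$, and set
$$n:=r+p,\qquad \ell:=\log(\kappa dnT/\delta),\qquad h:=\lceil10\kappa\ell\rceil,\qquad U:=c_0\kappa^5\sqrt{p\ell},$$
where $c_0$ is a large absolute constant.

Both $a\lesssim b$ and $a=\widetilde O(b)$ mean that $a\le(\kappa\ell)^cb$ for an absolute constant $c$. An event holds *with high probability* (w.h.p.) if its failure probability is at most $\delta(\kappa dnT)^{-c}$, where $c$ can be made as large as needed by adjusting constants. All our union bounds are over polynomially many such events.

### 2.1 Problem Setup

The system follows (1) from $x_1=w_0$. In round $t$ the learner sees $y_t$, chooses $u_t$, and pays
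$$\begin{pmatrix}y_t\\u_t\end{pmatrix}^{\!\top}H_t\begin{pmatrix}y_t\\u_t\end{pmatrix},\qquad H_t=\begin{pmatrix}Q_t&S_t\\S_t^\top&R_t\end{pmatrix}.$$
The matrices $H_t$ are fixed in advance, and $H_t$ is revealed after round $t$. The learner knows $r,\kappa,\sigma$ and $T$.

**Assumption 2.1 (Stable System and Convex Costs).** We have $\|A^i\|\le\kappa(1-1/\kappa)^i$ for all $i\ge0$, $\|B\|,\|C\|\le\kappa$, and $\kappa^{-1}\mathrm{diag}(0,I_p)\preceq H_t\preceq\kappa I$.

**Assumption 2.2 (Semi-Adversarial Noise).** The variables $w_0,(v_1,w_1),(v_2,w_2),\dots$ are independent of each other and of the learner's randomness. Their means satisfy $\|\mathbb Ew_t\|,\|\mathbb Ev_t\|\le1$. The centered part $w_t^0:=w_t-\mathbb Ew_t$ is $1$-subGaussian, and $v_t^0:=v_t-\mathbb Ev_t$ is $\sigma$-subGaussian for some $\sigma\in[0,1]$.

The noise distributions are unknown and may change with $t$. Zero-mean Gaussian noise gives LQG. Deterministic noise gives nonstochastic control against an oblivious adversary.

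Let $G_i:=CA^{i-1}B$ be the *Markov parameters*, and let $z_t:=v_t+\sum_{j=0}^{t-1}CA^jw_{t-1-j}$ be the observation under zero input. Then
$$y_t=z_t+\sum_{j=1}^{t-1}G_ju_{t-j}. \tag{2}$$
For a fixed realization of the noise, the total cost is therefore a quadratic function $\mathrm{Cost}(u)$ of the input sequence $u=(u_1,\dots,u_T)$.

**Definition 2.3 (Regret).** A *benchmark* $\pi$ is a deterministic sequence of matrices $M_i\in\mathbb R^{p\times d}$ with $\|M_i\|\le\kappa(1-1/\kappa)^i$. It plays $u^\pi_t:=\sum_{i=0}^{t-1}M_iz_{t-i}$. The regret of the learner is $\mathrm{Reg}_T(\pi):=\mathrm{Cost}(u)-\mathrm{Cost}(u^\pi)$.

The benchmark may depend on the system, the costs and the noise distributions. Every internally stabilizing linear time-invariant controller has this form for a suitable $\kappa$, with $(M_i)$ its closed-loop response from an output disturbance to the input [17]. This includes the steady-state optimal LQG controller. Under deterministic noise it includes the best such controller in hindsight.

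### 2.2 Online Regression with Bounded Predictions

For a positive definite matrix $V$, write $\|\Theta\|_V^2:=\mathrm{tr}(\Theta V\Theta^\top)$.

**Definition 2.4 (Regression Learner).** Given $\lambda>0$, set $\alpha:=1/(4\kappa)$, $V_0:=\lambda I$ and $\widetilde\Theta_1:=0$. On receiving its $s$-th covariate $\phi_s$, the learner computes
$$\Theta_s:=\arg\min\big\{\|\Theta-\widetilde\Theta_s\|_{V_{s-1}}:\ \|\Theta\phi_s\|\le U\big\}$$
and predicts $u_s:=\Theta_s\phi_s$. On receiving feedback $g_s\in\mathbb R^p$, it sets
$$V_s:=V_{s-1}+\phi_s\phi_s^\top,\qquad \widetilde\Theta_{s+1}:=\Theta_s-\alpha^{-1}g_s\phi_s^\top V_s^{-1}.$$

Both the projection and the update are explicit rank-one corrections. The following deterministic guarantee is proved in Appendix B.

**Lemma 2.5.** For every $\Theta$ such that $\|\Theta\phi_s\|\le U$ for all $s$,
$$\sum_s\Big(2\langle g_s,u_s-\Theta\phi_s\rangle-\alpha\|u_s-\Theta\phi_s\|^2\Big)\le\alpha\lambda\|\Theta\|_F^2+\frac{\max_s\|g_s\|^2}{\alpha}\log\det\Big(I+\frac1\lambda\sum_s\phi_s\phi_s^\top\Big).$$

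### 2.3 The Gradient Along the Realized Trajectory

Let $q^y_t:=Q_ty_t+S_tu_t$ and $q_t^u:=S_t^\top y_t+R_tu_t$, with both set to zero for $t>T$. By (2), half the gradient of $\mathrm{Cost}$ with respect to $u_t$ is
$$g_t:=q^u_t+\sum_{i\ge1}G_i^\top q^y_{t+i}.$$
Expanding the quadratic around $u$ and using Assumption 2.1 gives, for every sequence $u'$,
$$\mathrm{Cost}(u)-\mathrm{Cost}(u')\le\sum_{t=1}^T\Big(2\langle g_t,u_t-u_t'\rangle-\frac1\kappa\|u_t-u'_t\|^2\Big). \tag{3}$$

To estimate $g_t$, we draw $u_t$ uniformly and independently from $\{\pm1\}^p$ during the first $N':=N+2h$ rounds. As in [7], we estimate the Markov parameters by correlation, and we set
$$\widehat G_i:=\frac1N\sum_{t=1}^Ny_{t+i}u_t^\top\quad(1\le i\le h),\qquad \widehat g_t:=q_t^u+\sum_{i=1}^h\widehat G_i^\top q^y_{t+i}. \tag{4}$$

## 3 Regret Bounds for Control from Noisy Observations

Our algorithm regresses on the raw history
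$$\phi_t:=(y_t,\dots,y_{t-h},\,u_{t-1},\dots,u_{t-2h}).$$
The algorithms of [15, 17] instead use estimates of $z_t$, which carry the error of $\widehat G$ into the covariates. In ours, $\widehat G$ enters only through (4).

> **Algorithm 1: Explore Then Regress**
>
> **Input:** exploration length $N$ and regularizer $\lambda$.
>
> 1. For $t\le N'=N+2h$, play random signs. Compute $\widehat G_1,\dots,\widehat G_h$.
> 2. Start $h+1$ copies of the learner in Definition 2.4.
> 3. For $t>N'$, give $\phi_t$ to copy $t \bmod (h+1)$ and play its prediction. After round $t+h$, give that copy the feedback $\widehat g_t$.

**Theorem 3.1 (Regret with Many Sensors).** Let Assumptions 2.1 and 2.2 hold, and fix a benchmark $\pi$. Run Algorithm 1 with
$$N=\lambda=\Big\lceil\sqrt{nT}+\min\{d,\sigma\sqrt{dT}\}\Big\rceil.$$
Then, with probability at least $1-\delta$,
$$\mathrm{Reg}_T(\pi)=\widetilde O\Big(p\sqrt{(r+p)T}+p\min\{d,\sigma\sqrt{dT}\}\Big).$$

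The learner's inputs are bounded, so the second moment of the regret is polynomial in $\kappa dnT\ell$. Taking $\delta$ polynomially small therefore gives the same bound in expectation. Under purely adversarial noise ($\sigma=0$), the bound depends on $d$ only through logarithms.

The theorem also covers an unstable $A$ when $H_t\succeq I/\kappa$ and a bounded stabilizing feedback $K$ is known. Substitute $u_t=Ky_t+\tilde u_t$ and rescale the state. The system driven by $\tilde u$ then satisfies our assumptions with a larger $\kappa$, because we allow cross terms in the cost and dependence between $v_t$ and $w_t$.

Together with Theorem 5.1 below, the bound determines the minimax rate.

**Corollary 3.2.** Let $\sigma=1$, $p\le r$, $2\le r\le d/2$ and $T\ge\max\{d,rp^2\}$, with $\kappa$ and $T$ larger than absolute constants. Then the minimax expected regret is $\widetilde\Theta(p\sqrt{rT}+pd)$.

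Thus, for up to $\sqrt{rT}$ sensors, the rate is the same as if the state were observed.

Theorem 3.1 follows from the next result, which bounds the regret in terms of feedback that the learner can compute. Let $\mathcal F_t$ be generated by the random signs and the noise with index at most $t$. Call a sequence *causal* if its $t$-th term is $\mathcal F_t$-measurable.

**Theorem 3.3 (From Regression to Control).** Let Assumptions 2.1 and 2.2 hold, with $N'<T$ and $N\ge\max\{\sqrt{nT},\sigma^4d\}$. Let $u$ be a causal sequence that starts with the $N'$ exploration rounds and satisfies $\|u_t\|\le U$. Let $u'$ be any causal sequence. Then w.h.p. $\|\widehat g_t\|^2\lesssim p$ for all $t>N'$, and
$$\mathrm{Cost}(u)-\mathrm{Cost}(u')\le\sum_{t>N'}\Big(2\langle\widehat g_t,u_t-u_t'\rangle-\frac1{2\kappa}\|u_t-u'_t\|^2\Big)+\widetilde O(pN). \tag{5}$$

*Proof.* Note that $N\ge nT/N>n$. Write $\Delta_i:=\widehat G_i-G_i$. For $s>N'$, decompose
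$$q^y_s=\bar q_s+Q_sv_s^0,\qquad \bar q_s:=Q_s(Cx_s+\mathbb Ev_s)+S_su_s.$$
Whatever the learner does, $\bar q_s$ lies in the span $\mathcal W_s$ of the columns of $Q_sC$, $S_s$ and $Q_s\mathbb Ev_s$. This subspace is deterministic and has dimension at most $n+1$. Let $\Pi_s$ be the projection onto it. By Lemma C.2, w.h.p. for all $s$ and $i$,
$$\|\Pi_s\Delta_i\|^2\lesssim\frac nN,\qquad \sigma^2\|\Delta_i\|^2\lesssim\frac{\sigma^2n+\sigma^4d}N\lesssim1. \tag{6}$$
Now write $\widehat g_t-g_t=b_t+e_t$, where
$$b_t:=\sum_{i=1}^h\Delta_i^\top\bar q_{t+i}-\sum_{i>h}G_i^\top q^y_{t+i},\qquad e_t:=\sum_{i=1}^h\Delta_i^\top Q_{t+i}v^0_{t+i},$$
and terms with $t+i>T$ are omitted.

**Bounding the bias $b_t$.** Split
$$\bar q_s=\sum_{j<h}Q_sCA^jw^0_{s-1-j}+\tilde q_s.$$
The remainder $\tilde q_s\in\mathcal W_s$ collects the effect of the inputs, of the noise means, and of disturbances more than $h$ rounds old. Stability and Lemma C.1 give $\|\tilde q_s\|^2\lesssim p$. By (6), $\|\Delta_i^\top\tilde q_s\|^2\lesssim pn/N$.

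The disturbances in the displayed sum have index greater than $N+h$, so they are independent of $\Delta_i$. The matrix $\Delta_i^\top Q_sCA^j$ has $p$ rows, so by (6) its squared Frobenius norm is $\widetilde O(pn/N)$. Lemma A.1(i) then bounds the squared norm of each term $\Delta_i^\top Q_sCA^jw^0_{s-1-j}$ by $\widetilde O(pn/N)$.

Finally, Lemma C.1 and the choice of $h$ bound the norm of the sum over $i>h$ by $\widetilde O(\sqrt p/T)$. Hence
$$\|b_t\|^2\lesssim pn/N\le p. \tag{7}$$

**Bounding the noise $e_t$.** For $t>N'$, the vector $v^0_{t+i}$ is independent of $\Delta_i$. Lemma A.1(i) and (6) give $\|e_t\|^2\lesssim p$. Lemma C.1 gives $\|g_t\|^2\lesssim p$, and so $\|\widehat g_t\|^2\lesssim p$.

Put $D_t:=u_t-u'_t$. Regrouping by the index of the noise,
$$\sum_{t>N'}\langle e_t,D_t\rangle=\sum_s\langle v_s^0,f_s\rangle,\qquad f_s:=Q_s\sum_{i=1}^h\Delta_iD_{s-i}\mathbf 1\{s-i>N'\}.$$
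The vector $f_s$ is $\mathcal F_{s-1}$-measurable. On the event (6), we have $\sigma^2\sum_s\|f_s\|^2\le K\sum_{t>N'}\|D_t\|^2$ for a deterministic $K\lesssim1$. Lemma A.2(i) with $\gamma=1/(4\kappa K)$ gives, w.h.p.,
$$-2\sum_{t>N'}\langle e_t,D_t\rangle\le\frac1{4\kappa}\sum_{t>N'}\|D_t\|^2+\widetilde O(1). \tag{8}$$

**Combining the terms.** Each exploration round contributes at most $\kappa\|g_t\|^2\lesssim p$ to (3). In the other rounds, substitute $g_t=\widehat g_t-b_t-e_t$, and use (8) together with
$$-2\langle b_t,D_t\rangle\le\frac{\|D_t\|^2}{4\kappa}+4\kappa\|b_t\|^2.$$
By (7), $\sum_t\|b_t\|^2\lesssim pnT/N\le pN$. This proves (5). ∎

We record how (5) combines with Lemma 2.5. Consider a block of rounds served by $h+1$ freshly started learners. Suppose some matrix $\Theta$ satisfies $\|\Theta\phi_t\|\le U$ and $\|\Theta\phi_t-u'_t\|\le U/(4T)$ throughout the block. Then
$$\|u_t-u'_t\|^2\ge\tfrac12\|u_t-\Theta\phi_t\|^2-\big(U/(4T)\big)^2.$$
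Applying Lemma 2.5 to each copy, the block contributes at most
$$\widetilde O\Big(\lambda\|\Theta\|_F^2+p\log\det\Big(I+\lambda^{-1}\sum_t\phi_t\phi_t^\top\Big)+p\Big) \tag{9}$$
to the sum in (5).

*Proof of Theorem 3.1.* If $N'\ge T$, then (3) and Lemma C.1 bound the regret by $\kappa\sum_t\|g_t\|^2\lesssim pT\lesssim pN$.

Otherwise $\min\{d,\sigma\sqrt{dT}\}<T$, which implies $\sigma^2d\le\min\{d,\sigma\sqrt{dT}\}\le N$. So Theorem 3.3 applies with $u'=u^\pi$. Lemma C.3 provides a matrix $\Theta$ for (9) with $\|\Theta\|_F^2\lesssim p$. It remains to show that the log-determinant in (9) is $\widetilde O(N)$.

Let $\Phi:=\sum_t\phi_t\phi_t^\top$. By Lemma C.1, each eigenvalue of $\Phi$ contributes $\widetilde O(1)$ to the log-determinant. If $d\le\sigma\sqrt{dT}$, we are done, because $\Phi$ has dimension $\widetilde O(d+p)=\widetilde O(N)$.

In the remaining case, note that $\phi_t-(v_t,\dots,v_{t-h},0)$ lies in a fixed subspace of dimension at most $k:=(h+1)r+2hp$. By Ky Fan's principle, the eigenvalues of $\Phi$ beyond the $k$ largest sum to at most the trace of $\Phi$ on the complement of this subspace. This trace is at most $(h+1)\sum_t\|v_t\|^2\lesssim T(1+\sigma^2d)$. Therefore
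$$\log\det(I+\Phi/N)\lesssim n+\frac{T(1+\sigma^2d)}N\lesssim N.$$
The regret is thus $\widetilde O(pN)$. ∎

## 4 Applications to LQG with Principal Component Regression

Theorem 3.1 allows directions of the state that are barely visible to the sensors. When every direction is visible, the learner can find the subspace $W^*:=\mathrm{range}(C)$ and discard most of the sensor noise. Let $P$ be the projection onto $W^*$, and let $P^\perp:=I-P$.

**Assumption 4.1 (Well-Conditioned LQG).** The vectors $w_t\sim\mathcal N(0,I_r)$ and $v_t\sim\mathcal N(0,\sigma^2I_d)$ are all independent, with $0<\sigma\le1$. The $r$-th singular value of $C$ is at least $1/\kappa$, and $S_t=0$. The benchmark satisfies $M_i=M_iP$.

The optimal LQG controller satisfies the last condition. Indeed, its Kalman gain has the form $\Sigma C^\top(C\Sigma C^\top+\sigma^2I)^{-1}$, which vanishes on the complement of $W^*$.

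> **Algorithm 2: Closed-Loop PCR**
>
> Let $t_k:=2^kN$ for $k\ge0$, and let epoch $k$ consist of the rounds $t_k+2h<t\le t_{k+1}+2h$. Run Algorithm 1 with $\lambda=1/d$, making the following changes in each epoch $k$.
>
> 1. Compute the projection $\widehat P_k$ onto the top $r$ eigenvectors of $\sum_{s\le t_k}y_sy_s^\top$.
> 2. Restart the $h+1$ learners, and replace each $y_s$ in $\phi_t$ by $\widehat P_ky_s$.

**Theorem 4.2 (Regret of Closed-Loop PCR).** Let Assumptions 2.1 and 4.1 hold. Run Algorithm 2 with $N=\lceil(\kappa\ell)^{c_1}(\sqrt{nT}+\sigma^4d)\rceil$, where $c_1$ is a large absolute constant. Then, with probability at least $1-\delta$,
$$\mathrm{Reg}_T(\pi)=\widetilde O\Big(p\sqrt{(r+p)T}+p\sigma^4d\Big).$$

The proof needs a convergence rate for $\widehat P_k$ under feedback. The projection bound of [2] allows adaptivity, but here it gives an error of order $\sigma(1+\sqrt{d/t})$. This does not vanish as $t$ grows, and it is uninformative for $t<\sigma^2d$. Isotropic noise lets us remove both limitations, as it does for fixed designs [3]. The next lemma is proved in Appendix D.

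**Lemma 4.3 (Principal Components Under Feedback).** Let Assumptions 2.1 and 4.1 hold, and let the inputs be chosen by any learner with $\|u_s\|\le U$. Fix $t$ with $(\kappa\ell)^{c_1}(r+\sigma^4d)\le t\le T$, and let $\widehat P$ project onto the top $r$ eigenvectors of $\sum_{s\le t}y_sy_s^\top$. Then w.h.p. there is a matrix $J$, determined by $P$ and $\widehat P$, such that
$$J\widehat P=J,\qquad JP=P,\qquad\|J-P\|^2\lesssim\sigma^2d/t.$$
The implied constant does not depend on $c_1$.

*Proof of Theorem 4.2.* As before, we may assume $N'<T$. Then $T>n$, so Lemma 4.3 applies at each $t_k\le T$. Let $J_k$ be the resulting matrix, and set $J_k:=P$ if the conclusion of the lemma fails. For $t$ in epoch $k$, define
$$\rho_t:=\sum_{i=0}^hM_i(J_k-P)v_{t-i}.$$
Set $\rho_t:=0$ for $t\le N'$. The sequence $u':=u^\pi+\rho$ is causal.

Since $t-i>t_k$, the noise $v_{t-i}$ is independent of $J_k$. Lemma A.1(i) gives, w.h.p.,
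$$\|\rho_t\|^2\lesssim p\sigma^4d/t_k,\qquad\text{and hence}\qquad\sum_t\|\rho_t\|^2\lesssim p\sigma^4d. \tag{10}$$
For large $c_1$, this also gives $\|\rho_t\|\le U/4$.

**Comparing $u$ with $u'$.** We have $(J_k-P)P=0$ and $M_iP=M_i$, so
$$M_iJ_k\widehat P_ky_s=M_iy_s+M_i(J_k-P)v_s.$$
Take the matrix $\Theta$ of Lemma C.3 and replace its coefficient $M_i$ on the $i$-th observation by $M_iJ_k$. Throughout epoch $k$, the resulting matrix $\Theta_k$ satisfies $\|\Theta_k\phi_t-u'_t\|\le U/(4T)$ and $\|\Theta_k\phi_t\|\le U$. It also satisfies $\lambda\|\Theta_k\|_F^2\lesssim p$.

Within an epoch, the covariates span at most $(h+1)r+2hp$ dimensions, so the log-determinant in (9) is $\widetilde O(n)$. There are $O(\log T)$ epochs. Theorem 3.3 therefore gives $\mathrm{Cost}(u)-\mathrm{Cost}(u')\lesssim pN$.

**Comparing $u'$ with $u^\pi$.** Let $g^\pi$ be half the gradient of $\mathrm{Cost}$ at $u^\pi$. Since $\sum_i\|G_i\|\lesssim1$,
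$$\mathrm{Cost}(u')-\mathrm{Cost}(u^\pi)\le2\sum_t\langle g^\pi_t,\rho_t\rangle+\widetilde O\Big(\sum_t\|\rho_t\|^2\Big).$$
Let $\bar g_t$ be the value that $g^\pi_t$ takes when every $v_s$ is replaced by $Pv_s$. This replacement leaves $u^\pi$ unchanged, and Lemma C.1 applied to the modified noise gives $\|\bar g_t\|^2\lesssim p$. Because $S_t=0$,
$$g^\pi_t=\bar g_t+\sum_{i=1}^{T-t}G_i^\top Q_{t+i}P^\perp v_{t+i}.$$
Writing $k(t)$ for the epoch of round $t$, we obtain $\sum_t\langle g_t^\pi,\rho_t\rangle=\sum_s\langle P^\perp v_s,f_s\rangle$, where
$$f_s:=\sum_{\substack{0\le i\le h\\N'<s+i\le T}}(J_{k(s+i)}-P)^\top M_i^\top\bar g_{s+i}+Q_s\sum_{i=1}^{s-1}G_i\rho_{s-i}.$$

Let $\mathcal G_s$ be generated by the random signs, *all* of the $w_t$ and $Pv_t$, and $P^\perp v_1,\dots,P^\perp v_s$. Then $P^\perp v_s$ is independent of $\mathcal G_{s-1}$. The vector $f_s$ is $\mathcal G_{s-1}$-measurable, because $\bar g$ is $\mathcal G_0$-measurable and $t_{k(s+i)}<s$.

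Lemma 4.3 and (10) give $\sigma^2\sum_s\|f_s\|^2\lesssim p\sigma^4d$. Lemma A.2(i) with $\gamma=1$ now yields $\mathrm{Cost}(u')-\mathrm{Cost}(u^\pi)\lesssim p\sigma^4d+1$. Adding the two comparisons proves the theorem. ∎

## 5 Limits on Learning How to Control

We now show that both terms in our bounds are necessary, even for LQG with known noise distributions.

**Theorem 5.1 (Lower Bounds).** There are absolute constants $c,\kappa_0,T_0>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $p\le r$, $2\le r\le d/2$, $T\ge\max\{T_0,rp^2\}$ and $0<\sigma\le1$. Let $H_t=I$, and let the noise be as in Assumption 4.1. For every learner:

(a) If $d\le\sigma^2T$, there are a system satisfying Assumption 2.1 and a benchmark $\pi$ with
$$\mathbb E\,\mathrm{Reg}_T(\pi)\ge cp\big(\sqrt{rT}+d\big).$$

(b) If $\sigma^4d\le T$, there are a system and a benchmark $\pi$ satisfying Assumptions 2.1 and 4.1 with
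$$\mathbb E\,\mathrm{Reg}_T(\pi)\ge cp\big(\sqrt{rT}+\sigma^4d\big).$$

The term $p\sqrt{rT}$ is known under state feedback [16]. We include a short proof for our model, using a nearly vanishing input matrix as in [4]. The terms involving $d$ are the new part.

*Proof.* We use one family of systems for each term and take the larger bound. In both families the state has two blocks $\xi_t,\eta_t\in\mathbb R^k$, with
$$\xi_{t+1}=w'_t,\qquad\eta_{t+1}=\xi_t+B_0u_t+w''_t.$$
Any remaining state coordinates are pure noise. Thus $A^2=0$. Every state coordinate outside $\xi_t$ has its own sensor, and $y'_t$ denotes the block of sensors that reads $\xi_t$. This block is unaffected by the inputs, so a bounded linear function of $y_t'$ is a valid benchmark.

We will use a consequence of Pinsker's inequality. For a uniform sign $\varsigma$ and any data $\mathcal D$,
$$\mathbb E\big(\mathbb E[\varsigma\mid\mathcal D]\big)^2\le2I(\varsigma;\mathcal D), \tag{11}$$
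where $I$ denotes mutual information.

**Unknown actuators.** Take $k=\lfloor r/2\rfloor$ and $y'_t=\xi_t+v'_t$. Let $B_0$ have independent uniform entries $\pm\varepsilon$, where $\varepsilon^4=1/(4kT)$. Then $\|B_0\|_F^2=\frac p2\sqrt{k/T}\le1$.

Average over $B_0$, and let $E:=\sum_t\mathbb E\|u_t\|^2$, which we may assume is finite. Let $\widehat B_t$ be the posterior mean of $B_0$ given the learner's randomness and all states and observations up to time $t$.

Condition on all entries of $B_0$ except $(i,j)$, and compare with the system in which that entry is zero. This bounds the mutual information between the entry and the data by $\frac{\varepsilon^2}2\sum_s\mathbb Eu_{s,j}^2$. By (11), $\mathbb E\|\widehat B_t\|_F^2\le k\varepsilon^4E$.

The vector $\xi_t$ is standard Gaussian and independent of $\widehat B_t$. Hence
$$\mathbb E[\mathrm{Cost}(u)-\mathrm{Cost}(0)]\ge E+2\sum_{t<T}\mathbb E\langle\widehat B_t^\top\xi_t,u_t\rangle\ge\frac E2-2\sum_{t<T}\mathbb E\|\widehat B_t\|_F^2\ge0.$$
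So on average the learner does no better than the zero input.

Now let $\nu:=1/(1+\sigma^2)\ge1/2$, and consider the benchmark $u^\pi_t=-\nu(I+B_0^\top B_0)^{-1}B_0^\top y'_t$. Relative to the zero input, each round $t<T$ saves
$$\nu\,\mathrm{tr}\big(B_0^\top B_0(I+B_0^\top B_0)^{-1}\big)\ge\frac\nu2\|B_0\|_F^2$$
in expectation, and the last round loses at most $\nu\|B_0\|_F^2$. The average regret is therefore at least $(T-3)\|B_0\|_F^2/4\ge cp\sqrt{rT}$. This family satisfies Assumption 4.1.

**Unknown sensors.** Take $k=\min\{p,\lfloor r/2\rfloor\}\ge p/3$ and $B_0=[I_k\ 0]$. The other $p-k$ inputs only add cost, so we regard $u_t$ as a vector in $\mathbb R^k$.

Let $d':=d-r+k$, so that $d'\ge\max\{d/2,2k\}$. Let $y'_t=F\xi_t+v'_t$, where $F\in\mathbb R^{d'\times k}$ has independent $\mathcal N(0,s^2/d')$ entries. We choose $s\le1$ below. The benchmark is
$$u_t^\pi=-\tfrac12\mathbb E[\xi_t\mid F,y'_t]=-\tfrac12(\sigma^2I+F^\top F)^{-1}F^\top y'_t.$$
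Completing the square shows that, for every $F$,
$$\mathbb E[\mathrm{Reg}_T(\pi)\mid F]\ge2\sum_{t<T}\mathbb E\big[\|u_t-u_t^\pi\|^2\mid F\big]-\mathbb E\big[\|u_T^\pi\|^2\mid F\big]. \tag{12}$$

Let $\Omega$ be the event that all singular values of $F$ lie in $[s/K_0,K_0s]$. Since $k\le d'/2$, standard bounds for Gaussian matrices show that $\mathbb P(\Omega^c)\to0$ as $K_0\to\infty$, uniformly in $k$ and $d'$.

Put $m^2:=k\min\{1,s^2/\sigma^2\}$. Given $F$, the vector $2u^\pi_t$ is centered Gaussian with covariance $F^\top F(\sigma^2I+F^\top F)^{-1}$. The trace of this matrix is at most $\min\{k,\|F\|_F^2/\sigma^2\}$, and with probability at least $1/2$ it is at least a constant multiple of $m^2$. Hence, for an absolute constant $c_2\in(0,1/2]$,
$$\mathbb E\|u_t^\pi\|^2\ge2c_2m^2,\qquad\mathbb E\|u_t^\pi\|^4\le m^4. \tag{13}$$

We next bound how well $\xi_t$ can be predicted without knowing $F$. Let $\mathcal D_t$ consist of the learner's information at time $t$ together with $\xi_1,\dots,\xi_{t-1}$. Before $y'_t$ is seen, the rows of $F$ are conditionally independent Gaussians with common covariance
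$$\Gamma=\Big(\frac{d'}{s^2}I+\frac1{\sigma^2}\sum_{j<t}\xi_j\xi_j^\top\Big)^{-1}.$$
The conditional mean $\widehat F$ of $F$ satisfies
$$\mathbb E\|\widehat F\|_F^2=d'\,\mathbb E\,\mathrm{tr}\Big(\frac{s^2}{d'}I-\Gamma\Big)\le\frac{s^4kt}{\sigma^2d'}.$$
Given this past and $\xi_t$, the law of $y'_t$ is $\mathcal N\big(\widehat F\xi_t,(\sigma^2+\xi_t^\top\Gamma\xi_t)I\big)$.

Expand $\xi_t$ in an orthonormal eigenbasis $(a_i)$ of $\Gamma$, and reveal everything about $\xi_t$ except the sign of its $i$-th coordinate $\xi_{t,i}$. The variance of $y'_t$ does not depend on that sign. So $y_t'$ carries information at most $\xi_{t,i}^2\|\widehat Fa_i\|^2/(2\sigma^2)$ about it. By (11), Jensen's inequality and $\mathbb E\xi_{t,i}^4=3$,
$$4\,\mathbb E\big\|\mathbb E[u^\pi_t\mid\mathcal D_t]\big\|^2=\mathbb E\big\|\mathbb E[\xi_t\mid\mathcal D_t]\big\|^2\le\frac{3s^4kt}{\sigma^4d'}.$$

Call round $t$ *early* if $s^4kt/(\sigma^4d')\le c_2m^2$. In an early round, (13) shows that every function of $\mathcal D_t$ has mean squared distance at least $c_2m^2$ from $u^\pi_t$.

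Apply this to the projection of $u_t$ onto the ball of radius $Km$. When $\|u_t^\pi\|\le Km$, the projection is no farther from $u^\pi_t$ than $u_t$ is. Using the fourth moment in (13) on the complementary event,
$$\mathbb E\big[\mathbf 1_\Omega\|u_t-u^\pi_t\|^2\big]\ge\big(c_2-4K^{-2}-4K^2\mathbb P(\Omega^c)\big)m^2\ge\frac{c_2m^2}2,$$
where we choose first $K$ and then $K_0$ to be large absolute constants. Suppose $T'>1/c_2$ of the rounds before $T$ are early. Then (12) shows that some $F\in\Omega$ has expected regret at least $(c_2T'-1)m^2$.

For (a), take $s^2=c_2\sigma^2d'/T\le\sigma^2$. Every round is early and $m^2=c_2kd'/T$, so the regret is at least $cpd$. On $\Omega$, the gain of the benchmark has norm at most $K_0s/\sigma^2\le K_0$, since $d\le\sigma^2T$.

For (b), take $s=1$, so that $m^2=k$. On $\Omega$, Assumption 4.1 holds and the gain has norm at most $K_0$. The first $\lfloor c_2\sigma^4d'\rfloor<T$ rounds are early. This gives regret at least $cp\sigma^4d$ once $\sigma^4d$ exceeds an absolute constant. Below that constant, the first family already proves (b). ∎

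## 6 Conclusion

We have determined, up to logarithms, how the regret of learning to control a stable linear system depends on the number of sensors. The sensors add a term to the state-feedback rate and do not multiply it. When the sensor matrix is well conditioned, PCR on closed-loop data also attains the optimal dependence on the noise level.

Several questions remain. We have not optimized the polynomial dependence on $\kappa$. We do not claim optimality when $p>r$, or for the $\sigma\sqrt{dT}$ branch of Theorem 3.1. It would also be useful to extend the additive bound to non-quadratic costs.

## A Concentration Inequalities

Part (i) of the first lemma follows from [8]. Parts (ii) and (iii) follow from the subGaussian and Bernstein tail bounds by the usual net argument [19, Chapter 4].

**Lemma A.1.** There is an absolute constant $c$ such that each of the following holds with probability at least $1-\delta$.

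(i) If $\xi$ is $K$-subGaussian and $F$ is a fixed matrix, then $\|F\xi\|\le cK\|F\|_F\sqrt{\log(2/\delta)}$.

(ii) If $Z$ is a random $k\times k'$ matrix and $a^\top Zb$ is $K$-subGaussian for all unit vectors $a,b$, then $\|Z\|\le cK\sqrt{k+k'+\log(2/\delta)}$.

(iii) If $(\xi_s,\xi_s')_{s\le t}$ are independent pairs of $1$-subGaussian vectors in $\mathbb R^k$, and $\bar k:=k+\log(2/\delta)$, then
$$\Big\|\sum_{s\le t}\big(\xi_s\xi_s'^\top-\mathbb E\xi_s\xi_s'^\top\big)\Big\|\le c\big(\sqrt{t\bar k}+\bar k\big).$$

**Lemma A.2 (Self-Normalized Bounds).** Let $\zeta_s\in\mathbb R^k$ be adapted to a filtration and conditionally $K$-subGaussian. Each of the following holds with probability at least $1-\delta$.

(i) For predictable vectors $f_s$ and a fixed $\gamma>0$,
$$\sum_{s\le t}\langle f_s,\zeta_s\rangle\le\frac{\gamma K^2}2\sum_{s\le t}\|f_s\|^2+\frac{\log(1/\delta)}\gamma.$$

(ii) For predictable vectors $m_s$ and $\Gamma:=I+\sum_{s\le t}m_sm_s^\top$,
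$$\Big\|\Gamma^{-1/2}\sum_{s\le t}m_s\zeta_s^\top\Big\|^2\le4K^2\big(\log\det\Gamma+2k\log5+2\log(1/\delta)\big).$$

*Proof.* Part (i) is Markov's inequality for the exponential supermartingale. For (ii), Theorem 1 of [1] states that, for a fixed unit vector $a$, with probability at least $1-\delta$,
$$\Big\|\Gamma^{-1/2}\sum_sm_s\langle\zeta_s,a\rangle\Big\|^2\le K^2\big(\log\det\Gamma+2\log(1/\delta)\big).$$
Take a union bound over a $1/2$-net of the sphere of size at most $5^k$. ∎

## B Appendix for Section 2: Online Regression

*Proof of Lemma 2.5.* Expanding the update gives
$$\|\widetilde\Theta_{s+1}-\Theta\|_{V_s}^2=\|\Theta_s-\Theta\|_{V_{s-1}}^2+\|u_s-\Theta\phi_s\|^2-\frac2\alpha\langle g_s,u_s-\Theta\phi_s\rangle+\frac{\|g_s\|^2}{\alpha^2}\phi_s^\top V_s^{-1}\phi_s.$$
The matrix $\Theta$ lies in the convex set onto which $\widetilde\Theta_s$ is projected. Hence $\|\Theta_s-\Theta\|_{V_{s-1}}\le\|\widetilde\Theta_s-\Theta\|_{V_{s-1}}$. Multiply by $\alpha$, sum over $s$, and use
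$$\phi_s^\top V_s^{-1}\phi_s=1-\frac{\det V_{s-1}}{\det V_s}\le\log\frac{\det V_s}{\det V_{s-1}}.\qquad∎$$

## C Appendix for Section 3: Regret Bounds

Assumptions 2.1 and 2.2 are in force throughout this appendix.

**Lemma C.1 (Signal Sizes).** W.h.p., for all $i,t\le T$,
$$\|M_iz_t\|\le\frac U{2\kappa}(1-1/\kappa)^i,\qquad\|w_t^0\|^2\lesssim r,\qquad\|v_t\|^2\lesssim1+\sigma^2d.$$
In particular, $\|u_t^\pi\|\le U/2$. On the same event, every input sequence with $\|u_t\|\le U$ satisfies
$$\|x_t\|^2\lesssim n,\qquad\|G_i^\top q^y_t\|\lesssim(1-1/\kappa)^i\sqrt p,\qquad\|g_t\|^2\lesssim p.$$

*Proof.* Since $\sum_j\|CA^j\|\le\kappa^3$, we have $\|\mathbb Ez_t\|\le2\kappa^3$, and $z_t-\mathbb Ez_t$ is $2\kappa^3$-subGaussian. By Lemma A.1(i), any fixed matrix $F$ with $p$ rows satisfies $\|Fz_t\|\le c\kappa^3\|F\|\sqrt{p\ell}$ w.h.p. Apply this with $F=M_i$, $F=G_i^\top Q_t$ and $F=S_t^\top$.

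The bounds on $w_t^0$ and $v_t$ also follow from Lemma A.1(i). By stability, the inputs contribute $\widetilde O(U)=\widetilde O(\sqrt p)$ in norm to each of $x_t$, $y_t$, $q^y_t$ and $q^u_t$. The remaining claims follow by the triangle inequality. ∎

**Lemma C.2 (Estimation Error on a Fixed Subspace).** Let $N\ge p$, let $i\le h$, and let $\Pi$ be a deterministic orthogonal projection of rank $k$. Then w.h.p.
$$\|\Pi(\widehat G_i-G_i)\|^2\lesssim\frac{n+\sigma^2k}N.$$

*Proof.* Treat variables with out-of-range indices as zero, and let all sums over $t$ run from $1$ to $N$. By (2),
$$N(\widehat G_i-G_i)=\underbrace{\sum_{j\ge1}G_j\sum_t\big(u_{t+i-j}u_t^\top-\mathbf 1\{j=i\}I\big)}_{Z_1}+\underbrace{\sum_t(\mathbb Ez_{t+i})u_t^\top}_{Z_2}+\underbrace{\sum_{j\ge0}CA^j\sum_tw^0_{t+i-1-j}u_t^\top}_{Z_3}+\underbrace{\sum_tv^0_{t+i}u_t^\top}_{Z_4}.$$

In $Z_1$, the inner sum has independent terms when $j=i$. When $j\ne i$, the index pairs $\{t,t+i-j\}$ form disjoint paths, so the sum splits into two sums of independent terms. Lemma A.1(iii) bounds each inner sum by $\widetilde O(\sqrt{Np})$. Hence $\|Z_1\|\lesssim\sqrt{Np}$ and $\|\sum_tu_tu_t^\top\|\lesssim N$.

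Each of the $p$ columns of $Z_2$ is a fixed matrix of Frobenius norm $\widetilde O(\sqrt N)$ applied to a vector of independent signs. Lemma A.1(i) gives $\|Z_2\|\le\|Z_2\|_F\lesssim\sqrt{Np}$.

Finally, condition on the exploration inputs, which are independent of the noise. For unit vectors $a,b$, the sum $\sum_t\langle a,v^0_{t+i}\rangle\langle b,u_t\rangle$ is $\widetilde O(\sigma\sqrt N)$-subGaussian. Lemma A.1(ii), applied on the range of $\Pi$, gives $\|\Pi Z_4\|\lesssim\sigma\sqrt{N(k+p)}$. The same argument for the $r\times p$ inner sums of $Z_3$ gives $\|Z_3\|\lesssim\sqrt{Nn}$. ∎

**Lemma C.3 (The Benchmark Is Linear in the History).** Define $\Theta$ by
$$\Theta\phi_t:=\sum_{i=0}^hM_i\Big(y_{t-i}-\sum_{j=1}^hG_ju_{t-i-j}\Big).$$
Then $\|\Theta\|_F^2\lesssim p$. On the event of Lemma C.1, if the inputs are bounded by $U$, then $\|\Theta\phi_t-u^\pi_t\|\le U/(4T)$ and $\|\Theta\phi_t\|\le3U/4$ for all $t>N'$.

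*Proof.* The matrix $\Theta$ has $p$ rows and operator norm $\widetilde O(1)$, which gives the first claim. By (2),
$$\Theta\phi_t-u_t^\pi=\sum_{i=0}^hM_i\sum_{j>h}G_ju_{t-i-j}-\sum_{i>h}M_iz_{t-i}.$$
The norm of the right side is at most $2\kappa^6(1-1/\kappa)^hU\le2\kappa^6e^{-10\ell}U\le U/(4T)$. The last claim follows from $\|u_t^\pi\|\le U/2$. ∎

## D Appendix for Section 4: Principal Components Under Feedback

*Proof of Lemma 4.3.* Let $Y\in\mathbb R^{t\times d}$ have rows $y_s^\top$. Put $Y_1:=YP$, $Y_2:=YP^\perp$ and $\mathcal K:=Y_1^\top Y_1$. The rows of $Y_2$ are the independent Gaussian vectors $P^\perp v_s$, whatever the learner does. We first establish two estimates inside the true subspace.

**The signal is large.** Write $Py_s=m_s+\zeta_s$, where $\zeta_s:=Cw_{s-1}+Pv_s$ and $m_s$ is determined before $(w_{s-1},v_s)$ is drawn. The $\zeta_s$ are independent Gaussians on $W^*$, with a common covariance that is at least $(\kappa^{-2}+\sigma^2)P$. Change coordinates on $W^*$ so that $\zeta_s\sim\mathcal N(0,I_r)$.

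Let $\Gamma:=I+\sum_sm_sm_s^\top$. Lemma C.1 gives $\log\det\Gamma\lesssim r$. So Lemma A.2(ii) gives $\|\Gamma^{-1/2}\sum_sm_s\zeta_s^\top\|^2\le\beta$ for some $\beta\lesssim r$. For every unit vector $a$,
$$\sum_s\langle a,m_s+\zeta_s\rangle^2\ge\sum_s\langle a,\zeta_s\rangle^2+a^\top\Gamma a-1-2\sqrt{\beta\,a^\top\Gamma a}\ge\sum_s\langle a,\zeta_s\rangle^2-1-\beta.$$
By Lemma A.1(iii), this is at least $t-\widetilde O(\sqrt{rt})$. Returning to the original coordinates and taking $c_1$ large,
$$\mathcal K\succeq\Big(\sigma^2+\frac3{4\kappa^2}\Big)tP. \tag{14}$$

**The cross term is small.** Use the filtration $(\mathcal G_s)$ from the proof of Theorem 4.2, with all of the learner's randomness included in $\mathcal G_0$. The vector $Py_s$ is predictable, and $P^\perp v_s$ is conditionally $\sigma$-subGaussian. Since $\mathcal K$ has rank at most $r$, we have $\log\det(I+\mathcal K)\lesssim r\le d$. Lemma A.2(ii) gives
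$$\|Y_2^\top Y_1(I+\mathcal K)^{-1/2}\|^2\lesssim\sigma^2d. \tag{15}$$

We now claim that every $a$ in the range of $\widehat P$ satisfies
$$\|P^\perp a\|^2\lesssim\frac{\sigma^2d}t\|Pa\|^2. \tag{16}$$

**The case $t\le d$.** Apply Lemma A.1(iii) to the $d-r$ columns of $Y_2$ in an orthonormal basis of the complement of $W^*$. This shows that all eigenvalues of $Y_2Y_2^\top$ are within $\widetilde O(\sigma^2\sqrt{td})$ of $\sigma^2(d-r)$.

Every $a$ in the range of $\widehat P$ is a multiple of $Y^\top e$, for some unit vector $e$ in the top-$r$ eigenspace of $YY^\top=Y_1Y_1^\top+Y_2Y_2^\top$. By Weyl's inequality,
$$\|Y_1^\top e\|^2+\|Y_2^\top e\|^2\ge\lambda_r(\mathcal K)+\lambda_{\min}(Y_2Y_2^\top),$$
where $\lambda_r$ denotes the $r$-th largest eigenvalue. Using (14) and $t\ge(\kappa\ell)^{c_1}\sigma^4d$,
$$\|Y_1^\top e\|^2\ge\frac{3t}{4\kappa^2}-\widetilde O(\sigma^2\sqrt{td})\ge\frac t{2\kappa^2}.$$
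Also $\|Y_2^\top e\|^2\lesssim\sigma^2d$. Since $PY^\top e=Y_1^\top e$ and $P^\perp Y^\top e=Y_2^\top e$, this proves (16).

**The case $t>d$.** Let $\mathcal M:=Y^\top Y-\sigma^2tI$. Write $\mathcal M\widehat V=\widehat V\Lambda$, where the columns of $\widehat V$ are its top $r$ orthonormal eigenvectors. By (14) and the Courant–Fischer theorem, $\Lambda\succeq\frac{3t}{4\kappa^2}I$.

Let $\mathcal E:=Y_2^\top Y_2-\sigma^2tP^\perp$. Lemma A.1(iii) gives $\|\mathcal E\|\lesssim\sigma^2\sqrt{td}$. Since $P^\perp\mathcal M=Y_2^\top Y_1+\mathcal E$,
$$P^\perp\widehat V=Y_2^\top Y_1\widehat V\Lambda^{-1}+\mathcal E\widehat V\Lambda^{-1}.$$
From $Y_1=Y-Y_2$ we get
$$I+\mathcal K\preceq I+2Y^\top Y+2Y_2^\top Y_2\preceq2\mathcal M+\widetilde O(t)I.$$
It follows that $\|(I+\mathcal K)^{1/2}\widehat V\Lambda^{-1}\|^2\lesssim1/t$. Together with (15), this yields $\|P^\perp\widehat V\|^2\lesssim\sigma^2d/t$.

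Because $d<t$, we have $\sigma^2d/t\le\sqrt{\sigma^4d/t}\le(\kappa\ell)^{-c_1/2}$. So $\|P^\perp\widehat V\|\le1/2$ for large $c_1$, and (16) follows.

**Constructing $J$.** By (16), $P$ is injective on the $r$-dimensional range of $\widehat P$, so it maps that range bijectively onto $W^*$. For $b\in\mathbb R^d$, define $J^\top b$ to be the unique $a$ in the range of $\widehat P$ with $Pa=Pb$. Then $\widehat PJ^\top=J^\top$ and $PJ^\top=P$. Finally, $(J-P)^\top b=P^\perp a$, so (16) gives $\|J-P\|^2\lesssim\sigma^2d/t$. ∎
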